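\documentclass[12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate,dsfont}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathds 1}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Optimal decision under parameter ambiguity:\\ a minimax theorem for one-dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker stops a one-dimensional diffusion with drift $\mu(y)+\theta$ and volatility $\sigma(y)$, on an infinite horizon and with discount rate $r(y)>0$. She knows only that the constant $\theta$ lies in a compact interval, and she maximizes her worst-case reward. This set of priors is neither convex nor rectangular, and the path carries information about $\theta$. We prove that if $r+\mu'\geq\frac12(\sigma^2)''$, then for every non-negative Borel reward her value equals that of an informed agent facing the worst $\theta$. The value is the smallest majorant of the reward in a three-parameter family, and it is approached by stationary rules that never estimate $\theta$. For Brownian motion, the drift, variance and discount rate may range over any compact convex set. The identity holds for all discount rates, intervals and rewards if and only if $\mu'\geq\frac12(\sigma^2)''$. For any compact, continuous and ordered family of drifts, not knowing the drift costs at most a factor two, and two is sharp. In dimension three there is no such bound.
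\end{abstract}

\section{Introduction}

The drift of a diffusion is hard to estimate, so it is natural to ask for a stopping rule that does well for every drift in a given interval. The literature on ambiguity usually answers a different question. Following Chen and Epstein \cite{CE}, it allows the drift to be any adapted process with values in the interval. The enlarged set of priors is rectangular, and dynamic programming applies; see Riedel \cite{R} and Cheng and Riedel \cite{CR}. For one-dimensional diffusions Christensen \cite{C} solved this problem for all measurable rewards. The value is the smallest majorant of the reward in a two-parameter family, and the worst-case drift switches whenever the process crosses a certain level. Later work treats multidimensional problems that reduce to dimension one \cite{AC} and more general time-consistent nonlinear expectations \cite{KM}.

The enlargement is harmless for monotone rewards, but in general it changes the problem. A parameter does not react to the path. On the other hand, a parameter can be learned from the path. For the American straddle studied in \cite{CR} and \cite{C}, the value at the origin tends to zero as the symmetric interval of drifts grows. We shall see that with a constant drift this value does not depend on the length of the interval at all.

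Much less is known about the problem with a constant parameter. Minimax theorems without rectangularity let nature choose a mixture of the models, see Mazzon and Tankov \cite{MT} and also \cite{BHKN}. One then has to find a least favourable distribution of the parameter and to solve a stopping problem with filtering. Such problems are in general two-dimensional already for two possible drifts \cite{DMV}. A particular maximin problem with a two-point least favourable prior is solved in \cite{JC}. Huang and Yu \cite{HY} drop rectangularity and study equilibria in place of optimal rules. For Markov decision processes with non-rectangular uncertainty, optimal policies may have to depend on the whole history \cite{WKR}, and dynamic programming fails in general \cite{GSW}.

In this article we solve the constant-parameter problem for arbitrary non-negative Borel rewards $g$ and a large class of one-dimensional diffusions. Let
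\[
dX_t=(\mu(X_t)+\theta)\,dt+\sigma(X_t)\,dW_t,\qquad R_t=\int_0^tr(X_s)\,ds,
\]
where $\theta$ lies in a compact interval $\Theta$. We show that under the condition $r+\mu'\geq\frac12(\sigma^2)''$,
\begin{equation}\label{eq:minimax}
\sup_\tau\inf_{\theta\in\Theta}\E^\theta_x\big(e^{-R_\tau}g(X_\tau)\big)
=\min_{\theta\in\Theta}\sup_\tau\E^\theta_x\big(e^{-R_\tau}g(X_\tau)\big).
\end{equation}
No mixtures appear on the right. Thus the least favourable prior is a point mass, and being told $\theta$ does not improve the guarantee. The rules that achieve this value, up to an arbitrarily small error, stop on leaving an interval and, at a constant rate in local time, at no more than one further point. The reason behind \eqref{eq:minimax} is that the Green functions of these rules have a monotone likelihood ratio in $\theta$. This turns a first-order condition at one parameter into an inequality for all parameters.

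Section \ref{sec:main} contains the proof. We first treat Brownian motion, where all coefficients may be unknown and where we obtain saddle points under mild assumptions on $g$. After two examples we turn to general diffusions.

Section \ref{sec:gap} determines the limits of \eqref{eq:minimax}. For given $\mu$ and $\sigma$, it holds for all $r$, $\Theta$, $g$ and $x$ if and only if $\mu'\geq\frac12(\sigma^2)''$. For an Ornstein--Uhlenbeck process with unknown level and constant $r$, it holds for all $\Theta$, $g$ and $x$ if and only if the speed of mean reversion is at most $r$. For every compact, continuous and ordered family of drifts the two sides differ by at most a factor two, and this constant is optimal. For three-dimensional Brownian motion the left side can be finite while the right side is infinite.

\section{Optimal stopping under parameter ambiguity}\label{sec:main}

\subsection{The maximin problem}

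Fix an open interval $I$ and a starting point $x\in I$. Each parameter $p$ in a set $K$ determines an operator
\[
L_pf=a_pf''+b_pf'-r_pf .
\]
Under $P^p_x$, the coordinate process solves $dX_t=b_p(X_t)dt+\sqrt{2a_p(X_t)}\,dW_t$, $X_0=x$, until the time $\zeta\leq\infty$ at which it leaves $I$. We write $R_t=\int_0^tr_p(X_s)ds$ and consider two models.
\begin{description}
\item[Model B.] $I=\R$, the coefficients $p=(a,b,r)$ are constant, and $K$ is a compact convex subset of $(0,\infty)\times\R\times(0,\infty)$.
\item[Model D.] The functions $a=\sigma^2/2\in C^2(I)$, $\mu\in C^1(I)$ and $r\in C(I)$ are known, with $a>0$ and $r>0$. The drift is $b_\theta=\mu+\theta$, and $K=\Theta$ is a compact interval.
\end{description}
In both models $L_p$ is affine in $p$. Dropping the index, the formal adjoint is
\[
L^*G=(aG)''-(bG)'-rG=aG''+(2a'-b)G'-qG,\qquad q=r+b'-a''.
\]
\emph{Throughout Section \ref{sec:main} we assume}
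\begin{equation}\label{eq:Q}
q\geq0\quad\text{on }I.
\end{equation}
This is automatic in Model B. In Model D it reads $r+\mu'\geq\frac12(\sigma^2)''$ and does not involve $\theta$. It says that $L^*1\leq0$, in addition to $L1\leq 0$.

A \emph{rule} is a stopping time of the right-continuous filtration generated by $X$ and an independent standard exponential variable $\xi$. A rule may use the whole observed path, but it may not depend on $p$. For a Borel function $g:I\to[0,\infty)$ put
\begin{gather*}
J_p(\tau)=\E^p_x\big(e^{-R_\tau}g(X_\tau)\ind_{\{\tau<\zeta\}}\big),\\
v_p(x)=\sup_\tau J_p(\tau),\qquad V(x)=\sup_\tau\inf_{p\in K}J_p(\tau).
\end{gather*}
So $V$ is the value for a decision maker who commits to a rule at time zero.

Let $\cH$ be the set of all non-negative $h\in C^2(I)$ that solve $L_ph=0$ for some $p\in K$. For such $h$ and $p$, the process $e^{-R_t}h(X_t)\ind_{\{t<\zeta\}}$ is a non-negative $P^p_x$-supermartingale. Hence, as in Beibel and Lerche \cite{BL},
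\begin{equation}\label{eq:weak}
V(x)\leq v_p(x)\leq h(x)\qquad\text{whenever }h\geq g.
\end{equation}

For a solution of $Lf=0$, the derivative of $f'\exp(\int b/a)$ has the sign of $f$. This gives three facts that we use repeatedly. The solution with $f(y)=0$, $f'(y)=1$ is strictly increasing. The solution with $f(y)=1$, $f'(y)=0$ is at least $1$ everywhere. On an interval where a solution is positive, its derivative has at most one zero, and passes there from negative to positive.

\subsection{Elastic stopping rules}

Let $\Lambda^z$ denote the semimartingale local time of $X$ at $z$. It can be computed from downcrossings, hence without knowing $p$; see \cite[Chapter VI]{RY}. Take points $\ell<x<u$ in $I$, a finite set $Z\subseteq(\ell,u)\setminus\{x\}$, and numbers $k_z>0$ for $z\in Z$. We call
\[
\tau=\inf\Big\{t\geq0:X_t\notin(\ell,u)\ \text{ or }\ \sum_{z\in Z}k_z\Lambda^z_t>\xi\Big\}
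\]
an \emph{elastic rule} with \emph{elastic points} $Z$. It is stationary because $\xi$ has no memory. Randomization through local time is also used in the theory of time-inconsistent stopping \cite{BCL}.

For a fixed parameter, define the \emph{stopping distribution} $m$ and the \emph{Green function} $G$ of the rule by
\[
\int f\,dm=\E_x\big(e^{-R_\tau}f(X_\tau)\big),\qquad
\int fG\,dy=\E_x\int_0^\tau e^{-R_t}f(X_t)\,dt .
\]
The density $G$ exists by the occupation times formula, and $m$ is carried by $Z\cup\{\ell,u\}$. It\^o's formula gives
\begin{equation}\label{eq:dynkin}
\int f\,dm=f(x)+\int G\,Lf\,dy,\qquad f\in C^2(I).
\end{equation}
We write $[G'](z)=G'(z+)-G'(z-)$. Part (iii) of the next lemma is a version of the usual passage from an occupation measure to a stationary randomized policy, cf.\ \cite{Alt}.

\begin{lemma}\label{lem:green}
\begin{enumerate}[(i)]
\item $G$ has a continuous version. It vanishes outside $(\ell,u)$ and satisfies
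\begin{equation}\label{eq:bvp}
\begin{gathered}
L^*G=0\ \text{ on }(\ell,u)\setminus(Z\cup\{x\}),\qquad G(\ell)=G(u)=0,\\
[G'](z)=2k_zG(z)\ \text{ for }z\in Z,\qquad [G'](x)=-1/a(x).
\end{gathered}
\end{equation}
\item $G$ is the only continuous solution of \eqref{eq:bvp}. It is strictly increasing on $[\ell,x]$ and strictly decreasing on $[x,u]$.
\item Let $m$ be a non-negative measure with finite support in $I\setminus\{x\}$ such that $\int f\,dm=f(x)$ for all solutions of $Lf=0$. Then $m$ is the stopping distribution of an elastic rule for which $Z\cup\{\ell,u\}$ is the support of $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\Gamma(y)=\E_x\int_0^\tau e^{-R_t}d\Lambda_t^y$. The occupation times formula shows that $G=\Gamma/(2a)$ is a version of the Green function. By Tanaka's formula,
\[
\Gamma(y)=\int|w-y|\,m(dw)-|x-y|-\int\big(b(w)\sgn(w-y)-r(w)|w-y|\big)G(w)\,dw .
\]
So $\Gamma$ is continuous, and it vanishes outside $(\ell,u)$. Let $T$ be the exit time from $(\ell,u)$ and $A=\sum_zk_z\Lambda^z$. Integrating out $\xi$, we get for $z\in Z$
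\[
m(\{z\})=\E_x\int_0^Te^{-R_t-A_t}k_z\,d\Lambda^z_t=k_z\Gamma(z)=2k_za(z)G(z).
\]
By \eqref{eq:dynkin}, $L^*G=m-\delta_x$ in the sense of distributions. Thus $G$ is a classical solution between the atoms, and $aG'$ jumps at each atom by its mass. This is \eqref{eq:bvp}.

(ii) Put $\omega=\exp\int(2a'-b)/a$. The equation $L^*G=0$ reads
\begin{equation}\label{eq:shoot}
(\omega G')'=\omega qG/a .
\end{equation}
Let $\psi$ solve this equation on $[\ell,x]$ with the prescribed jumps at the points of $Z$, and with $\psi(\ell)=0$, $\psi'(\ell)=1$. Since $q\geq0$ and $k_z>0$, the function $\omega\psi'$ is non-decreasing as long as $\psi\geq0$. Hence $\psi'>0$ on $[\ell,x]$. In the same way, the solution $\varphi$ on $[x,u]$ with $\varphi(u)=0$, $\varphi'(u)=-1$ has $\varphi'<0$. A continuous solution of \eqref{eq:bvp} equals $G(x)\psi/\psi(x)$ to the left of $x$ and $G(x)\varphi/\varphi(x)$ to the right. The jump condition at $x$ becomes
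\[
a(x)G(x)\Big(\frac{\psi'(x)}{\psi(x)}-\frac{\varphi'(x)}{\varphi(x)}\Big)=1,
\]
which determines $G(x)$ and shows that it is positive.

(iii) The measure $m$ is not zero, and it annihilates the increasing solution that vanishes at $x$. So its extreme atoms $\ell$ and $u$ satisfy $\ell<x<u$. Let $G$ be the continuous solution of $L^*G=m-\delta_x$ that vanishes to the left of $\ell$. If $Lf=0$, then
\[
(aG)'f-aGf'-bGf
\]
is constant between the atoms of $m-\delta_x$, and its jumps add up to $\int f\,dm-f(x)=0$. It therefore vanishes to the right of $u$ for every solution $f$, which forces $G=0$ there.

Now $G'(\ell+)>0>G'(u-)$, and $G'$ jumps upwards at the atoms of $m$. The argument based on \eqref{eq:shoot} shows that $G>0$ on $(\ell,u)$. For each atom $z\in(\ell,u)$ put $k_z=m(\{z\})/(2a(z)G(z))$. Then $G$ solves \eqref{eq:bvp}. By (ii) it is the Green function of the corresponding rule, whose stopping distribution is therefore $L^*G+\delta_x=m$.
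\end{proof}

The next lemma is the key step. It compares one rule under two different parameters.

\begin{lemma}\label{lem:mlr}
Fix an elastic rule and $p_0,p_1\in K$, with operators $L_0,L_1$ and Green functions $G_0,G_1$.
\begin{enumerate}[(i)]
\item If $L_1f=L_0f+tf'$ for a constant $t$, then $tG_1/G_0$ is non-decreasing on $(\ell,u)$.
\item Let $L_0h=0$. Assume that $h>0$ on $(\ell,u)$ in Model D, and that $h>0$ on $\R$ in Model B. Then
\[
\int G_0\,L_1h\,dy\geq0\quad\Longrightarrow\quad\int G_1\,L_1h\,dy\geq0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Both operators have the same $q$. Let $\omega$ belong to $L_0$, and put $W=G_1'G_0-G_0'G_1$. From \eqref{eq:bvp} we obtain
\[
(\omega W)'=t\,\omega\,G_1'G_0/a\qquad\text{on }(\ell,u)\setminus(Z\cup\{x\}).
\]
The jumps at a point of $Z$ cancel, so $W$ is continuous there. Also $W(\ell+)=W(u-)=0$. By Lemma \ref{lem:green} (ii), $t\omega W$ is non-decreasing on $(\ell,x)$ and non-increasing on $(x,u)$. Hence $tW\geq0$ on both intervals. Since $G_1/G_0$ is continuous, the claim follows.

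(ii) If $L_1h$ does not change sign on $(\ell,u)$, the hypothesis forces $L_1h\geq0$ there, and we are done. So assume that it changes sign.

In Model D we have $L_1h=th'$ with $t=\theta_1-\theta_0$, and $h'(y)$ has the sign of $y-c$ for some $c\in(\ell,u)$. Put $\lambda=G_1(c)/G_0(c)>0$. By (i), $(G_1-\lambda G_0)\,th'\geq0$ on $(\ell,u)$. Therefore
\[
\int G_1L_1h\,dy\geq\lambda\int G_0L_1h\,dy\geq0.
\]

In Model B, dividing $L_i$ by $a_i$ multiplies $G_i$ by $a_i$, by \eqref{eq:bvp}. So we may assume $a_0=a_1=1$. Then $L_1h=th'-(r_1-r_0)h$ with $t=b_1-b_0$. Because of the sign change, $t\neq0$, and $h'/h$ is a non-constant function that takes the value $\rho=(r_1-r_0)/t$. Since $h>0$ on $\R$, it follows that $h$ is a combination of $e^{\beta_-y}$ and $e^{\beta_+y}$ with two positive coefficients, where $\beta_-<\beta_+$ are the roots of $\beta^2+b_0\beta=r_0$. Thus $\beta_-<\rho<\beta_+$, and
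\[
\tilde r:=r_0-b_0\rho-\rho^2=r_1-b_1\rho-\rho^2>0 .
\]
With $e(y)=\exp(\rho(y-x))$, consider the conjugated operators
\[
\tilde L_if=L_i(ef)/e=f''+(b_i+2\rho)f'-\tilde rf .
\]
They differ only in the drift and satisfy \eqref{eq:Q}. The function $\tilde G_i=eG_i$ solves \eqref{eq:bvp} for $\tilde L_i$, and $\tilde h=h/e$ is a positive solution of $\tilde L_0\tilde h=0$. As $G_iL_1h=\tilde G_i\tilde L_1\tilde h$, the case of Model D applies.
\end{proof}

The step from (i) to (ii) in Model D is the classical single-crossing argument of Karlin and Rubin \cite{KR}.

We now view the search for a smallest majorant as a semi-infinite program. For a known parameter this program is linear, and its dual variable is the stopping distribution, see Helmes and Stockbridge \cite{HS}. Here the parameter is one of the variables and the program is nonlinear. We identify a solution of $L_ph=0$ with the point $(p,h(x),h'(x))\in K\times\R^2$.

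\begin{proposition}\label{prop:local}
Let $I_0\subseteq I$ be a compact interval containing $x$ on which $g$ is upper semicontinuous. Let $(p^*,h)$ be a local minimizer of $h(x)$ under the constraints
\[
p\in K,\qquad L_ph=0,\qquad h\geq g\ \text{ on }I_0 .
\]
Assume that $h(x)>g(x)$, and in Model B also that $h>0$ on $\R$. Then there is an elastic rule $\tau$ with
\[
J_p(\tau)\geq h(x)\qquad\text{for all }p\in K.
\]
It has at most one elastic point in Model D, and at most two in Model B.
\end{proposition}

\begin{proof}
The contact set $C=\{y\in I_0:h(y)=g(y)\}$ is compact and does not contain $x$. Being a non-zero solution that is non-negative on $I_0$, the function $h$ is positive in the interior of $I_0$. For $p\in K$ let $w_p$ solve
\[
L_{p^*}w_p=-L_ph,\qquad w_p(x)=w_p'(x)=0 .
\]
Since $w_p$ is affine in $p$, the set
\[
\mathcal W=\{\lambda w_p+f:\ \lambda\geq0,\ p\in K,\ L_{p^*}f=0\}
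\]
is a convex cone. It spans a space of dimension at most $n$, where $n=3$ in Model D. In Model B we may take $n=4$, since $w_p$ is linear in $p\in\R^3$ and $w_{p^*}=0$.

\emph{Step 1: no $w\in\mathcal W$ satisfies $w>0$ on $C$ and $w(x)<0$.}
Suppose that $w=\lambda w_p+f$ does. For small $\varepsilon>0$ put $p_\varepsilon=p^*+\varepsilon\lambda(p-p^*)\in K$. Let $h_\varepsilon$ solve $L_{p_\varepsilon}h_\varepsilon=0$ with the same value and slope at $x$ as $h+\varepsilon f$. Differentiating the equation in $\varepsilon$ shows that $h_\varepsilon=h+\varepsilon w+o(\varepsilon)$, uniformly on $I_0$. The function $w$ has a positive lower bound on an open neighbourhood of $C$. On the rest of $I_0$, the lower semicontinuous function $h-g$ has a positive lower bound. So $h_\varepsilon\geq g$ on $I_0$ and $h_\varepsilon(x)<h(x)$ for small $\varepsilon$, contradicting local minimality. The choice $w=-h$ shows in particular that $C\neq\emptyset$.

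\emph{Step 2: a multiplier.}
The continuous functions on $C\cup\{x\}$ that are positive on $C$ and negative at $x$ form an open convex cone. Separating it from $\mathcal W$ gives a finite measure $m\geq0$ on $C$ and a number $m_0\geq0$, not both zero, with $\int w\,dm\leq m_0w(x)$ for all $w\in\mathcal W$. Since $\mathcal W$ contains a strictly positive function, $m_0>0$, and we normalize $m_0=1$. Then
\begin{equation}\label{eq:kkt}
\int f\,dm=f(x)\quad\text{if }L_{p^*}f=0,\qquad\quad\int w_p\,dm\leq0\quad\text{for }p\in K .
\end{equation}
By Carath\'eodory's theorem for cones, $m$ can be replaced by a measure with at most $n$ atoms in $C$ without changing any of these integrals.

\emph{Step 3: the rule.}
Lemma \ref{lem:green} (iii) provides an elastic rule $\tau$, with at most $n-2$ elastic points, whose stopping distribution under $p^*$ is $m$. Let $G_p$ and $m_p$ be its Green function and its stopping distribution under $p$. By \eqref{eq:dynkin} and \eqref{eq:kkt},
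\[
\int G_{p^*}L_ph\,dy=-\int G_{p^*}L_{p^*}w_p\,dy=-\int w_p\,dm\geq0 .
\]
Lemma \ref{lem:mlr} (ii) yields $\int G_pL_ph\,dy\geq0$. Under every $p$ the rule stops in $C$, where $g=h$. Hence
\[
J_p(\tau)=\int h\,dm_p=h(x)+\int G_pL_ph\,dy\geq h(x).\qedhere
\]
\end{proof}

\subsection{Special case: Brownian motion}

Consider Model B. For $p=(a,b,r)$ let $\beta_-(p)<0<\beta_+(p)$ be the roots of $a\beta^2+b\beta=r$. The family $\cH$ consists of the functions
\[
h_{p,A,B}(y)=Ae^{\beta_+(p)(y-x)}+Be^{\beta_-(p)(y-x)},\qquad p\in K,\quad A,B\geq0 .
\]
We call $g$ \emph{regular} if it is upper semicontinuous and, for every $p\in K$,
\[
\lim_{y\to\infty}g(y)e^{-\beta_+(p)y}=0=\lim_{y\to-\infty}g(y)e^{-\beta_-(p)y}.
\]
These limits are then uniform in $p$, because $\beta_+$ and $\beta_-$ attain their extreme values on $K$.

\begin{theorem}\label{thm:B}
In Model B, let $g:\R\to[0,\infty)$ be Borel and let $x\in\R$.
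\begin{enumerate}[(i)]
\item We have
\[
V(x)=\min_{p\in K}v_p(x)=\inf\{h(x):h\in\cH,\ h\geq g\},
\]
where $\inf\emptyset=\infty$. If the infimum is finite, it is attained.
\item $V(x)=g(x)$ holds if and only if $x\in\argmax g/h$ for some positive $h\in\cH$.
\item If $g$ is regular, there are $p^*\in K$ and a rule $\tau^*$ such that
\[
J_{p^*}(\tau)\leq V(x)\leq J_p(\tau^*)\qquad\text{for all rules }\tau\text{ and all }p\in K.
\]
The rule $\tau^*$ can be taken to be the hitting time of a single point (possibly $x$) or an elastic rule with at most two elastic points.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (iii). A regular $g$ has a majorant in $\cH$. By compactness there is a majorant $h=h_{p^*,A,B}$ for which $h(x)=A+B$ is minimal. In view of \eqref{eq:weak}, it suffices to find $\tau^*$ with $J_p(\tau^*)\geq h(x)$ for all $p$. If $h(x)=g(x)$, take $\tau^*=0$. Now let $h(x)>g(x)$.

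\emph{Case 1: $A>0$ and $B>0$.} By regularity there is a compact interval $I_0\ni x$ outside which $g$ is dominated by every $h_{p,A',B'}$ with $A'\geq A/2$ and $B'\geq B/2$. So $(p^*,h)$ is a local minimizer in the sense of Proposition \ref{prop:local}, which provides $\tau^*$.

\emph{Case 2: $B=0$.} No $\tilde h\in\cH$ with two positive coefficients can satisfy
\begin{equation}\label{eq:forbidden}
\tilde h(x)=h(x)\qquad\text{and}\qquad\tilde h>g\ \text{ on }\R .
\end{equation}
Indeed, $g/\tilde h$ is upper semicontinuous and vanishes at $\pm\infty$. Its supremum would be less than $1$, and a multiple of $\tilde h$ would be a better majorant than $h$.

First, $h(u)=g(u)$ for some $u>x$. Otherwise $\sup_{y\geq x}g(y)/h(y)<1$, and $h_{p^*,A-\varepsilon,\varepsilon}$, which exceeds $h$ to the left of $x$, satisfies \eqref{eq:forbidden} for small $\varepsilon$.

Second, $\beta_+(p)\leq\beta_+(p^*)$ for all $p\in K$. Otherwise $\beta_+(p^*)=\lambda\beta_+(p)+(1-\lambda)\beta_-(p)$ for some $p\in K$ and $\lambda\in(0,1)$. Strict convexity of the exponential function gives $h_{p,\lambda A,(1-\lambda)A}>h$ off $x$, so \eqref{eq:forbidden} holds again.

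Hence the hitting time $\tau^*$ of $u$ satisfies
\[
J_p(\tau^*)=g(u)e^{-\beta_+(p)(u-x)}\geq h(u)e^{-\beta_+(p^*)(u-x)}=h(x).
\]

\emph{Case 3: $A=0$.} This is the mirror image of Case 2. So (iii) is proved, and for regular rewards the minimal majorant has the value $V(x)$ at $x$.

We turn to (i). If $V(x)=\infty$, the claim follows from \eqref{eq:weak}. Let $V(x)<\infty$. For a finite set $S\subseteq\R$ the reward $g\ind_S$ is regular, and its maximin value is at most $V(x)$. So the compact set
\[
\{(p,A,B)\in K\times[0,\infty)^2:\ A+B\leq V(x),\ h_{p,A,B}\geq g\text{ on }S\}
\]
is not empty. As $S$ varies, these sets have the finite intersection property. A common point gives $h\in\cH$ with $h\geq g$ on $\R$ and $h(x)\leq V(x)$. Together with \eqref{eq:weak} this proves (i).

For (ii), if $x$ maximizes $g/h$, then a multiple of $h$ dominates $g$ and touches it at $x$, so $V(x)=g(x)$. Conversely, if $V(x)=g(x)$, take the minimal majorant from (i). It is positive unless $g\equiv0$, and in that case any positive $h\in\cH$ will do.
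\end{proof}

\begin{remark}\label{rem:B}
\begin{enumerate}
\item In the Black--Scholes model with variance $\sigma^2$, interest rate $r$ and dividend rate $\delta$, the log-price has $p=(\sigma^2/2,\,r-\delta-\sigma^2/2,\,r)$. This is linear in $(\sigma^2,r,\delta)$. So the theorem covers every perpetual American claim with a non-negative Borel payoff when $(\sigma^2,r,\delta)$ lies in a compact convex set with $\sigma^2,r>0$.
\item The value does not change if $\xi$ is unavailable. Given an elastic rule, let $T$ be the exit time from $(x-\varepsilon,x+\varepsilon)$. In the clock of its quadratic variation, $X$ is up to $T$ a Brownian motion whose drift is bounded uniformly in $p$. By Girsanov's theorem and Pinsker's inequality, the law of $\varepsilon^{-1}(\max_{t\leq T}X_t-\min_{t\leq T}X_t)$ is within $O(\varepsilon)$ in total variation of one fixed continuous law. Apply the transformation that makes this law exponential, and use the result in place of $\xi$. For each fixed value of $\xi$, the payoff as a function of the starting point is a uniformly bounded solution of $L_pf=0$ near $x$. The strong Markov property at $T$ now shows that $J_p$ changes by $O(\varepsilon)$, uniformly in $p$.
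\end{enumerate}
\end{remark}

\subsection{Worst-case prior}\label{sub:prior}

Suppose that nature may draw $p$ from a distribution $\pi$ on $K$, and that the decision maker knows $\pi$ and updates it optimally. Her value is $\sup_\tau\int J_p(\tau)\,\pi(dp)\geq V(x)$. By Theorem \ref{thm:B} (i), equality holds when $\pi$ is the point mass at a minimizer $p^*$ of $p\mapsto v_p(x)$. So this point mass is a least favourable prior, and no filtering problem has to be solved.

Both $p^*$ and the optimal rule depend on the starting point in general. The theorem therefore gives no dynamic programming principle, in agreement with \cite{GSW}.

\subsection{Examples: the straddle and a three-point reward}

Let $X$ be a Brownian motion with unit variance and unknown drift $\theta\in[-\kappa,\kappa]$, where $\kappa>0$, and let $x=0$.

First take $g(y)=|y|$. For $\theta=0$ the minimal majorant is $h(y)=\lambda\cosh(\sqrt{2r}\,y)$ with $\lambda=\max_y|y|/\cosh(\sqrt{2r}\,y)$. It touches $g$ at two points $\pm u$. For the exit time $\tau$ from $(-u,u)$, symmetry gives $\int G_0h'\,dy=0$. By Lemma \ref{lem:mlr} (ii) and \eqref{eq:dynkin}, $J_\theta(\tau)\geq\lambda$ for all $\theta$. Thus $V(0)=\lambda$ for every $\kappa$. In the rectangular model, the formula in \cite[Section 2.4]{C} gives a value that is $O(\kappa^{-1}\log\kappa)$ as $\kappa\to\infty$. The whole loss in that model comes from allowing the drift to vary.

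The second example shows the need for elastic points. Let $r=1/2$, and let $g=\cosh$ on $\{-2,1,3\}$ and $g=0$ elsewhere. Then $h=\cosh$ is a majorant for $\theta=0$, so $V(0)\leq1$. Consider an elastic rule that stops in $\{-2,1,3\}$ and has stopping distribution $m$ for $\theta=0$. Let $Y$ have the law $\cosh(y)\,m(dy)$. By \eqref{eq:dynkin} and Lemma \ref{lem:green} (iii), the laws that arise are exactly the probability laws on these three points with $\E\tanh Y=0$. Applying \eqref{eq:dynkin} to $\cosh y$ and to $y\cosh y$ gives
\[
J_\theta(\tau)=1+\theta\int G_\theta\sinh\,dy,\qquad\int G_0\sinh\,dy=\E Y .
\]
For the exit time from $(-2,1)$, $\E Y$ has the sign of $\tanh2-2\tanh1<0$. For the exit time from $(-2,3)$ it has the sign of $3\tanh2-2\tanh3>0$. So each of these rules yields less than $1$ for some small $\theta$. The exit time from any other interval yields less than $1$ already for $\theta=0$. But one mixture of the two laws has $\E Y=0$. The corresponding rule has an elastic point at $1$, and by Lemma \ref{lem:mlr} (ii) it yields at least $1$ for every $\theta$.

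\subsection{General diffusion processes}

For Model D we need no assumption on the behaviour of the process near the ends of $I$.

\begin{theorem}\label{thm:D}
In Model D, assume that $r+\mu'\geq\frac12(\sigma^2)''$. Let $g:I\to[0,\infty)$ be Borel and let $x\in I$.
\begin{enumerate}[(i)]
\item We have
\[
V(x)=\min_{\theta\in\Theta}v_\theta(x)=\inf\{h(x):h\in\cH,\ h\geq g\}.
\]
If the infimum is finite, it is attained.
\item $V(x)=g(x)$ holds if and only if $x\in\argmax g/h$ for some positive $h\in\cH$.
\item The supremum defining $V(x)$ may be restricted to $\tau=0$ and the elastic rules with at most one elastic point.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V_0\leq V(x)$ be the restricted supremum in (iii). By \eqref{eq:weak} we may assume that $V_0<\infty$. Write $h_{\theta,\alpha,\beta}$ for the solution of $L_\theta h=0$ with $h(x)=\alpha$ and $h'(x)=\beta$. Let $I_0\subseteq I$ be a compact interval with $x$ in its interior, let $S\subseteq I_0$ be finite, and put
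\[
\mathcal M(I_0,S)=\{(\theta,\alpha,\beta)\in\Theta\times\R^2:\ h_{\theta,\alpha,\beta}\geq g\ind_S\text{ on }I_0\}.
\]
This set is closed, and it contains $(\theta,\alpha,0)$ for large $\alpha$. On it we have $\alpha\geq0$. The function $h_{\theta,0,1}$ is negative at the left end of $I_0$ and positive at the right end, uniformly in $\theta$. Hence a bound on $\alpha$ implies a bound on $|\beta|$.

So $\alpha$ attains its minimum $\alpha^*$ on $\mathcal M(I_0,S)$. If $\alpha^*=(g\ind_S)(x)$, then $\tau=0$ guarantees $\alpha^*$. Otherwise Proposition \ref{prop:local}, applied to $g\ind_S$, gives a rule with at most one elastic point that guarantees $\alpha^*$. In both cases $\alpha^*\leq V_0$.

The compact sets $\mathcal M(I_0,S)\cap\{\alpha\leq V_0\}$ are therefore non-empty, and they decrease as $I_0$ and $S$ grow. A common point gives $h\in\cH$ with $h\geq g$ on $I$ and $h(x)\leq V_0$. Now \eqref{eq:weak} proves (i) and (iii). Part (ii) follows as in Theorem \ref{thm:B}.
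\end{proof}

The second part of Remark \ref{rem:B} and Subsection \ref{sub:prior} carry over without change. The theorem applies, for example, to the following processes, with no reward after the process has left $I$.
\begin{itemize}
\item The Ornstein--Uhlenbeck process $dX=(\theta-\lambda X)dt+\sigma dW$ and the square-root process $dX=(\theta-\lambda X)dt+\sigma\sqrt X\,dW$, when $\lambda\leq r$. This includes squared Bessel processes of unknown dimension.
\item The CEV process $dS=\theta S\,dt+\sigma S^\gamma dW$ with $\gamma\in[\frac12,1]$ and any $r>0$. For $X=\log S$ we have $a(y)=\frac12\sigma^2e^{2(\gamma-1)y}$ and $\mu=-a$, so that $\mu'-a''=2(1-\gamma)(2\gamma-1)a\geq0$.
\end{itemize}

\section{Models in which the unknown drift is costly}\label{sec:gap}

From now on we do not assume \eqref{eq:Q}. Let $T_z$ be the hitting time of $z$, and put
\[
D(y,z)=\E_y\big(e^{-R_{T_z}}\ind_{\{T_z<\zeta\}}\big).
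\]
There are positive solutions $\psi$ (increasing) and $\varphi$ (decreasing) of $Lf=0$ such that $D(y,z)=\psi(y)/\psi(z)$ for $y\leq z$ and $D(y,z)=\varphi(y)/\varphi(z)$ for $y\geq z$; see \cite[II.10]{BS}.

We need one estimate for motion against the drift. Suppose that on $[y,z]$ the coefficient $a$ is constant, $b\geq b_0>0$ and $r\geq r_0>0$. Let $-\beta<0<\beta'$ be the roots of $a\lambda^2+b_0\lambda=r_0$, so that $\beta\geq b_0/a$. Then
\begin{equation}\label{eq:barrier}
D(z,y)\leq\frac{2a\beta^2}{r_0}\,e^{-\beta(z-y)} .
\end{equation}
To see this, put $f(w)=(\beta'e^{-\beta(w-z)}+\beta e^{\beta'(w-z)})/(\beta+\beta')$ on $[y,z]$ and $f=1$ to the right of $z$. This function is $C^1$ and non-increasing, and $Lf\leq0$ off $z$. Hence $D(z,y)\leq1/f(y)$, and \eqref{eq:barrier} follows from $\beta'=r_0/(a\beta)\leq\beta$.

\subsection{Necessity of the condition on the coefficients}

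We say that a triple $(\mu,\sigma,r)$ as in Model D has the \emph{minimax property} if $V(x)=\inf_{\theta\in\Theta}v_\theta(x)$ for all compact intervals $\Theta$, all Borel $g\geq0$ and all $x\in I$. The following lemma reduces the construction of counterexamples to a boundary value problem.

\begin{lemma}\label{lem:gap}
Let $\ell<x<u$, $A,B>0$ and $\theta_-<\theta_0<\theta_+$. Let $h_\theta$ solve $L_\theta h_\theta=0$ with $h_\theta(\ell)=A$ and $h_\theta(u)=B$. Assume that
\begin{enumerate}[(a)]
\item $\sup D_\theta(\ell,u)<A/B$ and $\sup D_\theta(u,\ell)<B/A$, where $\theta$ ranges over $[\theta_-,\theta_+]$;
\item $h_{\theta_0}(x)>\max\{h_{\theta_-}(x),h_{\theta_+}(x)\}$.
\end{enumerate}
Then $V(x)<\min_{\theta\in\Theta}v_\theta(x)$ for some compact interval $\Theta$ and some reward supported on three points.
\end{lemma}

\begin{proof}
We construct a problem with two worst parameters that call for incompatible rules.

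\emph{Step 1: two parameters.} Put $F(\theta)=h_\theta(x)$. A real function has only countably many local minimum values. Choose $c$ strictly between $\max F(\theta_\pm)$ and $F(\theta_0)$ that is not one of them. Let $(\theta_1,\theta_2)$ be the component of $\{F>c\}$ containing $\theta_0$. The difference $d=h_{\theta_2}-h_{\theta_1}$ vanishes at $\ell$ and $u$, and
\[
L_{\theta_2}d=-(\theta_2-\theta_1)h_{\theta_1}' .
\]
For some $z\in[\ell,u]$ the right side is positive on $(\ell,z)$ and negative on $(z,u)$. By variation of constants, $d'(\ell)=0$ implies $d(z)\geq0$, strictly if $z>\ell$. Likewise $d'(u)=0$ implies $d(z)\leq0$, strictly if $z<u$. So $d'(\ell)$ and $d'(u)$ are not both zero. We treat the case $d'(u)\neq0$; the other one is its mirror image.

\emph{Step 2: the reward.} Choose $s$ strictly between $h_{\theta_1}'(u)$ and $h_{\theta_2}'(u)$. For small $\delta>0$ put
\[
g(\ell)=A,\qquad g(u)=B,\qquad g(u+\delta)=B+s\delta,
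\]
and $g=0$ elsewhere. Let $h^\delta_\theta$ be the solution that agrees with $g$ at $\ell$ and $u+\delta$. Condition (a) implies that $h_\theta$ is a combination of $\psi_\theta$ and $\varphi_\theta$ with positive coefficients. For small $\delta$ the same holds for $h^\delta_\theta$, for all $\theta\in[\theta_-,\theta_+]$, because replacing $u$ by $u+\delta$ decreases both suprema in (a).

The two solutions agree at $\ell$, so they are ordered to the right of $\ell$, and the larger one dominates $g$. Their values at $x$ are the payoffs of two exit times. Therefore
\[
v_\theta(x)=\max\{h_\theta(x),h^\delta_\theta(x)\}.
\]
This is continuous in $\theta$ and tends to $F(\theta)$ as $\delta\to0$, uniformly on $[\theta_-,\theta_+]$.

Let $\Theta$ be the closure of the component of $\{\theta:v_\theta(x)>c\}$ containing $\theta_0$. By the choice of $c$, its endpoints converge to $\theta_1$ and $\theta_2$. We have $\min_\Theta v_\theta(x)=c$, with equality at both endpoints. By the choice of $s$, for small $\delta$ we can label the endpoints $\eta$ and $\eta'$ so that
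\[
h_\eta(u+\delta)>g(u+\delta)>h_{\eta'}(u+\delta).
\]
Then $h_\eta(x)=c=h^\delta_{\eta'}(x)$ and $h^\delta_{\eta'}(u)>g(u)$.

\emph{Step 3: the gap.} Suppose that there are rules $\tau_n$ with $J_\eta(\tau_n)\to c$ and $J_{\eta'}(\tau_n)\to c$. Fix $y_0\in(\ell,x)$ and $y_1=u+\delta/2$. Let $T$ be the minimum of $1$ and the exit time from $(y_0,y_1)$. On $[y_0,y_1]$ the function $h^\delta_{\eta'}-g$ has a positive lower bound. So for some $c_1>0$,
\[
J_{\eta'}(\tau_n)\leq c-c_1P_x^{\eta'}(\tau_n\leq T).
\]
Thus $P_x^{\eta'}(\tau_n\leq T)\to0$. The two laws are equivalent up to time $T$, so $P_x^{\eta}(\tau_n\leq T)\to0$ as well.

Let $f$ solve $L_\eta f=0$ with $f(u)=0$ and $f'(u)=1$. For small $\varepsilon>0$ the solution $h_\eta-\varepsilon f$ is still positive on $I$ and dominates $g$. Put $\bar h=\min\{h_\eta,h_\eta-\varepsilon f\}$. Under $P^\eta_x$ the discounted process $\bar h(X)$ is a supermartingale, and the discounted process $h_\eta(X)$ is a martingale up to $T$. Hence
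\[
J_\eta(\tau_n)\leq\E^\eta_x\big(e^{-R_{\tau_n\wedge T}}\bar h(X_{\tau_n\wedge T})\big)
\leq c-\varepsilon f(y_1)\,\E_x^\eta\big(e^{-R_T}\ind_{\{X_T=y_1,\ \tau_n>T\}}\big).
\]
The last expectation has a positive limit, which is a contradiction. So $V(x)<c$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let the coefficients be as in Model D.
\begin{enumerate}[(i)]
\item Fix $\mu$ and $\sigma$. The minimax property holds for every continuous $r>0$ if and only if $\mu'\geq\frac12(\sigma^2)''$ on $I$.
\item Fix $\mu$ and $r$. The minimax property holds for every constant $\sigma>0$ if and only if $r+\mu'\geq0$ on $I$.
\item For $dX=(\theta-\lambda X)dt+\sigma dW$ on $\R$, with given constants $\sigma,r>0$, the minimax property holds if and only if $\lambda\leq r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:D} in all three cases. For necessity we verify the assumptions of Lemma \ref{lem:gap}. In this proof $T$ is the exit time from $(\ell,u)$.

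(i) Put $\nu=\mu-a'$. Suppose that $\Delta=\nu(\ell)-\nu(z)>0$ for some $\ell<z$, and fix $u>z$ in $I$. Define
\[
\pi_\theta(y)=P^\theta_y(X_T=u),\qquad
U_\theta(y)=\frac1{a(y)}\int_y^u\exp\Big(-\int_y^w\frac{\mu+\theta}{a}\Big)dw .
\]
The standard formulas in terms of scale and speed show that the undiscounted occupation density up to $T$, for a start at $y$, equals $\pi_\theta(y)U_\theta(w)$ at $w\geq y$. They also give $\pi_\theta'(\ell)=1/(a(\ell)U_\theta(\ell))$.

With the substitution $t=\int_y^w1/a$, the function $U_\theta(y)$ becomes the Laplace transform, over a bounded interval, of $\exp(-\int_y^{w(t)}\nu/a)=1-\nu(y)t+o(t)$. Hence, for fixed $y<u$,
\[
U_\theta(y)=\theta^{-1}-\nu(y)\theta^{-2}+o(\theta^{-2}),\qquad\theta\to\infty .
\]
Put $c=\Delta/M^2$. As $M\to\infty$, we obtain for $\theta=M\vartheta$ and $\vartheta\in[\frac12,2]$
\[
\Phi(\theta):=\frac{c+U_\theta(z)}{U_\theta(\ell)}=1+\frac\Delta M\Big(\vartheta+\frac1\vartheta\Big)+o\Big(\frac1M\Big).
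\]
Let $\theta_-=M/2$, $\theta_0=M$ and $\theta_+=2M$. Since $\pi_\theta(z)\to1$, we can fix $M$ so large that
\[
\Phi(\theta_0)<\Phi(\theta_\pm)\qquad\text{and}\qquad\min_{\theta_-\leq\theta\leq\theta_+}\pi_\theta(z)U_\theta(z)>c .
\]

Let $r_1>0$ be continuous on $I$, and put $N_\theta(y)=\E_y^\theta\int_0^Tr_1(X_t)dt$. Then
\[
a(\ell)\,(c\pi_\theta+N_\theta)'(\ell)=\Big(c+\int_\ell^ur_1U_\theta\,dy\Big)\Big/U_\theta(\ell).
\]
Choose $r_1$ so that the measure $r_1dy$ on $[\ell,u]$ is weakly close to $\delta_z$. Then this expression is smaller at $\theta_0$ than at $\theta_\pm$, and $\min_{[\theta_-,\theta_+]}N_\theta(z)>c$. The function $c\pi_\theta+N_\theta$ vanishes at $\ell$. So we can fix $x>\ell$ such that $c\pi_\theta(x)+N_\theta(x)$ is smaller at $\theta_0$ than at $\theta_\pm$.

Finally take $r=\varepsilon r_1$, $A=1+\varepsilon c$ and $B=1$. Uniformly in $\theta\in[\theta_-,\theta_+]$,
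\begin{align*}
h_\theta(x)&=1+\varepsilon c-\varepsilon\big(c\pi_\theta(x)+N_\theta(x)\big)+O(\varepsilon^2),\\
D_\theta(u,\ell)&\leq D_\theta(z,\ell)\leq\E^\theta_z\big(e^{-R_T}\big)=1-\varepsilon N_\theta(z)+O(\varepsilon^2).
\end{align*}
Also $D_\theta(\ell,u)\leq1<A$. So (a) and (b) hold for small $\varepsilon$.

(ii) Suppose that $r+\mu'<0$ on $[\ell,u]$. Choose $\theta_0$ such that $b_{\theta_0}=\mu+\theta_0>0$ on $[\ell,u]$. For $\theta$ near $\theta_0$ put
\[
d(\theta)=\exp\Big(-\int_\ell^u\frac r{b_\theta}\Big),\qquad\Psi(\theta)=b_\theta(\ell)\,d(\theta).
\]
Differentiating twice and using $1/b_\theta(\ell)-1/b_\theta(y)=\int_\ell^y\mu'/b_\theta^2$, we find
\[
\frac{\Psi''(\theta)}{\Psi(\theta)}=2\int_\ell^u\frac{r(y)}{b_\theta(y)^2}\int_\ell^y\frac{r(w)+\mu'(w)}{b_\theta(w)^2}\,dw\,dy<0 .
\]
Let $B=1$ and $A=\Psi'(\theta_0)$. Since $d'>0$, we have $A>d(\theta_0)$. Choose $\theta_\pm$ so close to $\theta_0$ that $b_\theta>0$ on $[\ell,u]$ and $A>d(\theta)$ for all $\theta\in[\theta_-,\theta_+]$. The function $Ab_\theta(\ell)-\Psi(\theta)$ is strictly convex in $\theta$ with its minimum at $\theta_0$. Put
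\[
F_\varepsilon(\theta)=A-\big(1-e^{-\varepsilon b_\theta(\ell)}\big)\big(A-d(\theta)\big)
=A-\varepsilon\big(Ab_\theta(\ell)-\Psi(\theta)\big)+O(\varepsilon^2),
\]
and fix $\varepsilon>0$ with $F_\varepsilon(\theta_0)>F_\varepsilon(\theta_\pm)$.

Now let $a=\sigma^2/2\to0$ and $x=\ell+\varepsilon a$. The scale density is $\exp(-\int_\ell^yb_\theta/a)$, so $P^\theta_x(X_T=\ell)\to e^{-\varepsilon b_\theta(\ell)}$. By Gronwall's inequality, the paths started at $x$ or at $\ell$ converge in probability to the solution of $\dot y=b_\theta(y)$, $y(0)=\ell$. The convergence is uniform in $\theta$ and uniform in time until this solution has passed $u$. Consequently $e^{-R_T}$ tends in probability to $1$ on $\{X_T=\ell\}$ and to $d(\theta)$ on $\{X_T=u\}$. This gives $h_\theta(x)\to F_\varepsilon(\theta)$. For the same reason $D_\theta(\ell,u)\to d(\theta)$ uniformly, and by \eqref{eq:barrier}, $D_\theta(u,\ell)\to0$ uniformly. So (a) and (b) hold for small $\sigma$.

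(iii) If $\lambda>r$, then (ii) gives a counterexample for one value of $\sigma$. Multiplying the process by a positive constant rescales $\sigma$ and $\Theta$ and leaves $\lambda$ unchanged.
\end{proof}

\subsection{A sharp bound for ordered drifts}

When the minimax property fails, the loss is still bounded. Keep $a$ and $r$ as in Model D. Let $\Theta\subseteq\R$ be any non-empty compact set. Let the drift $b_\theta(y)$ be jointly continuous, $C^1$ in $y$, and non-decreasing in $\theta$.

\begin{theorem}\label{thm:two}
In this setting, for every Borel $g\geq0$ and every $x\in I$,
\[
V(x)\geq\tfrac12\inf_{\theta\in\Theta}v_\theta(x).
\]
The constant $\frac12$ cannot be increased, even if $\Theta$ is an interval and $\sigma=r=1$.
\end{theorem}

\begin{proof}
For a single parameter, $v_\theta(x)$ is the supremum over $\tau=0$ and the exit times from intervals $(\ell,u)$ with $\ell<x<u$ in $I$. This classical fact also follows from the proof of Theorem \ref{thm:D}. Indeed, for a single parameter the multiplier in \eqref{eq:kkt} can be taken with two atoms $\ell<x<u$, and the exit time from $(\ell,u)$ has payoff $h(x)$. No use of \eqref{eq:Q} is needed for this.

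The payoff of such an exit time is $F^-(\theta)+F^+(\theta)$, where $F^-$ is collected at $\ell$ and $F^+$ at $u$. Both parts are continuous in $\theta$. We have $F^+(\theta)=g(u)f_\theta(x)$, where $f_\theta$ is the increasing solution with $f_\theta(\ell)=0$ and $f_\theta(u)=1$. For $\theta'\geq\theta$ we get $L_{\theta'}f_\theta=(b_{\theta'}-b_\theta)f_\theta'\geq0$, and so $f_{\theta'}\geq f_\theta$ on $[\ell,u]$. Thus $F^+$ is non-decreasing. Likewise $F^-$ is non-increasing.

Fix $0<c<\inf_\theta v_\theta(x)$. We have to guarantee $c/2$, so we may assume that $g(x)<c$. By compactness there are finitely many exit times $\tau_i$ such that $\max_i(F_i^-+F_i^+)\geq c$ on $\Theta$. Let $\Theta^+$ be the set of all $\theta$ for which some $i$ satisfies
\[
F_i^-(\theta)+F_i^+(\theta)\geq c\qquad\text{and}\qquad F_i^+(\theta)\geq F_i^-(\theta).
\]
Define $\Theta^-$ with the second inequality reversed. These two sets are closed and cover $\Theta$. If $\min\Theta\in\Theta^+$ or $\max\Theta\in\Theta^-$, one exit time guarantees $c/2$, by monotonicity.

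Otherwise put $\theta_+=\min\Theta^+$ and $\theta_-=\max\{\theta\in\Theta^-:\theta\leq\theta_+\}$. No point of $\Theta$ lies strictly between them. Let $i$ and $j$ be indices that witness $\theta_-\in\Theta^-$ and $\theta_+\in\Theta^+$. There is $\lambda\in[0,1]$ with
\[
\lambda F_i^-(\theta_-)+(1-\lambda)F_j^-(\theta_+)=\lambda F_i^+(\theta_-)+(1-\lambda)F_j^+(\theta_+),
\]
and each side is then at least $c/2$. Use $\tau_i$ with probability $\lambda$ and $\tau_j$ otherwise. For $\theta\leq\theta_-$ the payoff is at least the left side, and for $\theta\geq\theta_+$ it is at least the right side. This proves the inequality.

For sharpness take $I=\R$, $\sigma=r=1$, $x=0$ and $\Theta=[1,n]$. Let $g(\pm j)=j$ for $j=1,\dots,n$, and $g=0$ elsewhere. Let $\chi$ be smooth, odd and non-decreasing, with $\chi'(0)>0$ and $\chi=1$ on $[\frac18,\infty)$. Put
\[
b_\theta(y)=M\big(\chi(y)-\chi(y-\theta-\tfrac12)-\chi(y+n-\theta+\tfrac32)\big).
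\]
This drift is non-decreasing in $\theta$. It pushes the process away from $0$, into a trap at $\theta+\frac12$ or a trap at $-(n+1-\theta)-\frac12$. On the interval $(-\lfloor n+1-\theta\rfloor,\lfloor\theta\rfloor)$ it equals $M\chi$. As $M\to\infty$, the exit time from this interval tends to $0$ in probability, and the probability of each endpoint tends to $\frac12$. Only finitely many such intervals occur, so
\[
\inf_{\theta\in\Theta}v_\theta(0)\geq n/2-o(1).
\]

Now let $\tau$ be any rule. Let $S_j$ be the exit time from $(-\frac12,j+\frac14)$, and put $q_j=P_0^n(X_\tau=j,\ \tau<S_j)$. These events are disjoint, and each implies that $\frac12$ is hit before $-\frac12$. Hence $\sum_jq_j\leq\frac12$.

Consider $\theta\in\{1,\dots,n\}$. If $\theta\geq j$, then $b_\theta=b_n$ on $(-\frac12,j+\frac14)$, so the $j$th event has probability $q_j$ under $P_0^\theta$ too. To stop at $j$ after $S_j$, the process must move against a drift of size $M$, either from $j+\frac14$ to $j$ or from $-\frac12$ to $-\frac14$. If $\theta<j$, then to reach $j$ at all it must move against such a drift from $\theta+\frac34$ to $\theta+1$. By \eqref{eq:barrier} and its mirror image, these possibilities contribute $o(1)$ to the payoff, uniformly in $\tau$.

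Averaged over $\theta=1,\dots,n$, the expected discounted reward collected on the positive half-line is therefore at most
\[
\sum_{j=1}^nq_j\,\frac{j(n+1-j)}n+o(1)\leq\frac{(n+1)^2}{8n}+o(1).
\]
By the symmetry $(y,\theta)\mapsto(-y,n+1-\theta)$, the same bound holds on the negative half-line. So $V(0)\leq(n+1)^2/(4n)+o(1)$. Let first $M\to\infty$ and then $n\to\infty$.
\end{proof}

\subsection{Examples: non-convex sets and higher dimensions}

In both examples $X$ is a standard Brownian motion with an added unknown drift, started at $0$. The constants $r$ and $\kappa$ are positive, and $\gamma=\sqrt{\kappa^2+2r}$.

\emph{Convexity cannot be dropped from Theorem \ref{thm:B}.} Let $\Theta=\{-\kappa,\kappa\}$ and $g(y)=\cosh(\gamma y)/\cosh(\kappa y)$. By Girsanov's theorem, every rule satisfies
\[
\tfrac12\big(J_\kappa(\tau)+J_{-\kappa}(\tau)\big)=\E_0^0\big(e^{-\gamma^2\tau/2}\cosh(\gamma X_\tau)\ind_{\{\tau<\infty\}}\big)\leq1 .
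\]
So $V(0)=g(0)=1$. Suppose that $v_\kappa(0)=1$. Theorem \ref{thm:B}, applied to the single parameter $\kappa$, gives a solution $h\geq g$ with $h(0)=1$, and hence with $h'(0)=0$. Then $h(y)=e^{-\kappa y}(\cosh\gamma y+\frac\kappa\gamma\sinh\gamma y)$. But $h/g\to\frac12(1+\kappa/\gamma)<1$ as $y\to\infty$, a contradiction. Thus $v_\kappa(0)=v_{-\kappa}(0)>V(0)$.

\emph{The results are one-dimensional.} Let $X=(Y,Z)$ take values in $\R^{d-1}\times\R$, where $d\in\{2,3\}$. The drift of $Z$ is zero, and the drift $\theta$ of $Y$ lies in the ball $\{|\theta|\leq\kappa\}$. Let $\pi$ be the uniform distribution on $\{|\theta|=\kappa\}$, and put
\[
\Phi(y)=\int e^{\theta\cdot y}\,\pi(d\theta),\qquad g(y,z)=e^{\gamma z}/\Phi(y).
\]
For every rule,
\[
\int J_\theta(\tau)\,\pi(d\theta)=\E_0^0\big(e^{\gamma Z_\tau-\gamma^2\tau/2}\ind_{\{\tau<\infty\}}\big)\leq1,
\]
so again $V(0)=1$. If $\tau$ is a $P^0_0$-almost surely finite stopping time of $Y$, then the independence of $Y$ and $Z$ gives
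\[
J_\theta(\tau)=\E_0^0\Big(e^{(\kappa^2-|\theta|^2)\tau/2}\,\frac{e^{\theta\cdot Y_\tau}}{\Phi(Y_\tau)}\Big).
\]
Under $P^0_0$ the process $Y$ returns to every ball at arbitrarily late times. For $|\theta|<\kappa$, stopping at a late visit to the unit ball shows that $v_\theta(0)=\infty$. For $|\theta|=\kappa$, hitting times of small balls show that $v_\theta(0)\geq\sup_ye^{\theta\cdot y}/\Phi(y)$. Along $y=t\theta$ this ratio tends to $1/\pi(\{\theta\})$ as $t\to\infty$. Hence
\[
\inf_{|\theta|\leq\kappa}v_\theta(0)\geq2\quad\text{for }d=2,\qquad\quad\inf_{|\theta|\leq\kappa}v_\theta(0)=\infty\quad\text{for }d=3 .
\]
So \eqref{eq:minimax} fails for planar Brownian motion with a convex set of drifts, and in dimension three no bound like that of Theorem \ref{thm:two} is possible.

\end{document}
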